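\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\mX}{\mathcal X}
\newcommand{\mI}{\mathcal I}
\newcommand{\mP}{\mathcal P}
\newcommand{\mW}{\mathcal W}
\newcommand{\mC}{\mathcal C}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\trim}{\mathrm{Trim}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\nx}[1]{\|#1\|_{\mX}}

\title{The Minimax Regret of Utility-Fair Contextual Pricing:\\ When Square-Root Regret Is Possible}
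\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pricing policy is utility-fair if its price is $\delta_0$-Lipschitz in the customer's baseline utility. For generalized linear demand and small $\delta_0$, Chen, Simchi-Levi and Wang gave a learning algorithm with $\tilde O(T^{2/3})$ regret and reported this rate as optimal. We give an algorithm with $O(\sqrt T)$ regret, at every fairness level, whenever the unconstrained optimal price has elasticity at most one with respect to utility. This covers linear demand and the whole logistic range of their theorem. The condition is sharp. For every link function that violates it, the worst-case regret is of order $T^{2/3}$, and the same algorithm attains that rate. With one feature, our policies are exactly fair. With two or more, we show that exact fairness forces linear regret, contrary to the earlier claim, and we determine the cost of enforcing it up to a resolution $\epsilon$. Our upper and lower bounds match up to constant factors in the horizon, the dimension, the resolution and the failure probability.

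\medskip\noindent\textbf{Keywords:} Demand learning, Dynamic pricing, Individual fairness, Minimax regret
\end{abstract}

\section{Introduction}

A seller who personalizes prices may be required to treat similar customers similarly. \citet{CSW}, henceforth CSW, formalized this as \emph{utility fairness}: two customers' prices may differ by at most $\delta_0$ times the difference of their baseline utilities $x^\top\theta_0$. The vector $\theta_0$ is unknown, so the seller has to learn the constraint while obeying it.

The main theorem of CSW bounds the regret over $T$ periods by $\tilde O(T^{2/3})$, provided that $\delta_0$ is small enough for the optimal fair policy to be affine. They attribute the unusual exponent to collinearity. If prices are linear in the features, sales data cannot separate the effect of the features from that of the price.

We show that collinearity is expensive only when the fairness constraint binds and, at the same time, the optimal fair price is \emph{proportional} to utility. Whether both can happen is decided by one inequality on the link function. Our contributions are as follows. Throughout, $d$ is the number of features, $\gamma$ is the permitted failure probability, and $\Lambda=\ln(1/\gamma)$.

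\begin{enumerate}
\item With full information (Sec.~\ref{sec:full}), we study the \emph{elasticity condition} $u\,\partial_up^*\le p^*$ on the unconstrained optimal price $p^*$. When it holds, a binding constraint always pushes the optimal policy away from proportional pricing. When it fails, proportional pricing is optimal under some binding constraint (Theorem~\ref{thm:structure}).

\item We prove lower bounds for every admissible link (Sec.~\ref{sec:lower}). One of them shows that for $d\ge2$ exact fairness is incompatible with sublinear regret, so the fairness claim of CSW has to be weakened. We keep the exact constraint for all pairs of customers whose utility gap is at least $\epsilon$ times their distance in feature space (Definition~\ref{def:uf}). For $d=1$ and small $\epsilon$ this is every pair.

\item We give one algorithm that attains all rates in Table~\ref{tab:rates} (Theorem~\ref{thm:upper}). It lowers the exponent from $2/3$ to $1/2$ under the elasticity condition, needs no restriction on $\delta_0$, and loses no logarithmic factor. For other links, its regret is still $O(\sqrt T)$ on each instance where proportional pricing is suboptimal.

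\item The total amount by which our policies exceed the exact constraint is $O(\sqrt{(d+\Lambda)T})$. For $d\ge 2$, no algorithm with sublinear regret does better. This guarantee does not involve $\epsilon$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Elasticity condition & $d=1$, exact fairness & $d\ge2$, resolution $\epsilon$\\
\midrule
holds (e.g., linear) & $\sqrt{\Lambda T}$ & $\sqrt{(d+\Lambda)T}/\epsilon$\\[2pt]
fails (e.g., exponential) & $\Lambda^{1/3}T^{2/3}$ & $\sqrt{(d+\Lambda)T}/\epsilon+\Lambda^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret, with each entry capped at $T$. See Corollary~\ref{cor:minimax}.}
\label{tab:rates}
\end{table}

\section{Related Works}

\noindent\textbf{Fairness in pricing.}
The closest work is CSW. We take from it the model, the benchmark, experimentation with two flat prices, and the idea of shrinking the slope of a policy to absorb estimation error. Our $T^{2/3}$ lower bound uses their idea of two instances that agree along the optimal policy. Remarks~\ref{rem:exact} and~\ref{rem:linear} explain where our conclusions differ from theirs. Numbering and comments refer to their arXiv version; we have not compared the proofs in the journal version.

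Other work constrains prices across a finite set of groups \citep{CMW,CLZZ,XQW,LS}. In particular, \citet{XQW} obtain $\tilde O(\sqrt T)$ regret together with $\tilde O(\sqrt T)$ unfairness for two groups without contexts. \citet{LS} obtain square-root regret with contexts under a known cap on the price gap between two groups. Neither treats a Lipschitz constraint in an unknown utility.

\medskip\noindent\textbf{Learning under individual fairness and unknown constraints.}
Lipschitz fairness is due to \citet{Dwork}. \citet{Xue} find the minimax regret of two-armed contextual bandits when the metric is known. \citet{Gillen} learn an unknown metric from an auditor, who is absent here. They and \citet{RY} allow additive slack in the constraint, and Definition~\ref{def:uf} is a relaxation of the same kind. Playing only actions that are feasible for a whole confidence set is the standard approach to safe bandits \citep{Amani}. Our factor $1/\epsilon$ is analogous to the sharpness of a safe set in \citet{Hutch}.

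\medskip\noindent\textbf{Dynamic pricing.}
Uninformative prices, and forced experiments as a remedy, are studied by \citet{BR}, \citet{dBZ} and \citet{KZ}. \citet{QB} observed that covariates can make experiments unnecessary. We use doubling epochs as in \citet{JN} and a quasi-likelihood estimator as in \citet{Filippi}.

\section{Models and Assumptions}

In each period $t=1,\dots,T$ the seller chooses a policy $\pi_t:\mX\to\mP$, where $\mX\subset\R^d$ and $\mP=[\underline p,\overline p]\subseteq[0,1]$. A context $x_t$ is then drawn independently from an unknown law $P_\mX$, and the price $p_t=\pi_t(x_t)$ is offered. The demand $y_t\in[0,1]$ has a law that depends only on $(x_t,p_t)$, with
\[
\E[y\mid x,p]=f(x^\top\theta_0-\alpha_0p).
\]
The link $f$ is known. The parameter $\beta_0=(\theta_0,\alpha_0)$ is an unknown element of a known set $\Theta\times A$. A customer with utility $u$ yields expected revenue $r(u,\alpha,p)=pf(u-\alpha p)$.

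\begin{assumption}[Boundedness and smoothness]\label{as:bdd}
The set $\Theta$ is compact, and $A\subset(0,\infty)$ and $\mI\subset\R$ are compact intervals of positive length. For all $x\in\mX$ and $\theta\in\Theta$, we have $x^\top\theta\in\mI$ and $\|\theta\|\ge\theta_{\min}>0$. The link is $C^2$ near $J=\{u-\alpha p:u\in\mI,\alpha\in A,p\in\mP\}$. On $J$ it satisfies $0\le f\le1$ and $f'\ge\mu>0$.
\end{assumption}

\begin{assumption}[Strong unimodality]\label{as:uni}
There is $\sigma_r>0$ such that each $(u,\alpha)\in\mI\times A$ has a price $p^*=p^*(u,\alpha)\in(\underline p,\overline p)$ with
$-(p-p^*)\,\partial_pr(u,\alpha,p)\ge\sigma_r(p-p^*)^2$ for all $p\in\mP$.
\end{assumption}

These are the regularity conditions of CSW, stated for the whole parameter set. By compactness, Assumption~\ref{as:uni} follows from their quadratic growth condition when $p^*$ is the only stationary price, which is how they use unimodality. Revenue need not be concave in price. The bounds on $f'$ and $\|\theta\|$ follow from their conditions on the link and on the density of utility. We need neither a density nor a likelihood function.

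\subsection{Fair pricing policies}

\begin{definition}\label{def:uf}
A policy $\pi$ is \emph{utility-fair at resolution $\epsilon\ge0$}, or $(\delta_0,\epsilon)$-UF, if
\[
|\pi(x)-\pi(x')|\le\delta_0\max\big\{|(x-x')^\top\theta_0|,\ \epsilon\|x-x'\|\big\}\qquad\text{for all }x,x'\in\mX.
\]
Its \emph{violation} $\xi(\pi)$ is the least $\xi\in[0,\infty]$ such that $|\pi(x)-\pi(x')|\le\delta_0|(x-x')^\top\theta_0|+\xi\|x-x'\|$ for all $x\ne x'$.
\end{definition}

The case $\epsilon=0$ is the definition of CSW, which we call \emph{exact} fairness. If $|(x-x')^\top\theta_0|\ge\epsilon\|x-x'\|$ on $\mX$, every $(\delta_0,\epsilon)$-UF policy is exactly fair. This applies when $d=1$ and $\epsilon\le\theta_{\min}$.

The exactly fair policies are those of the form $\varpi(x^\top\theta_0)$ with a $\delta_0$-Lipschitz \emph{shape} $\varpi:\mI\to\mP$. Let $R(\pi)=\E\,r(x^\top\theta_0,\alpha_0,\pi(x))$. By the Arzel\`a--Ascoli theorem, some exactly fair policy $\pi^*(x)=\varpi^*(x^\top\theta_0)$ maximizes $R$. We measure performance by
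\[
\Reg=\sum_{t=1}^T\big(R(\pi^*)-R(\pi_t)\big),\qquad \Viol=\sum_{t=1}^T\xi(\pi_t).
\]
Fix $\gamma\in(0,1/8]$, and put $\Lambda=\ln(1/\gamma)$ and $L=d+\Lambda$. An algorithm \emph{attains $B$ at resolution $\epsilon$} if, for every $\beta_0\in\Theta\times A$, with probability at least $1-\gamma$ all its policies are $(\delta_0,\epsilon)$-UF and $\Reg\le B$. The main theorem of CSW has this form.

\begin{assumption}[Contexts]\label{as:ctx}
For constants $\sigma_x,M_x>0$, we have $\mathrm{Cov}(x)\succeq\sigma_xI_d$ and $\E\,xx^\top\preceq M_xI_d$. In addition, one of the following holds, and the seller knows which:
\begin{enumerate}
\item[(a)] some optimal shape $\varpi^*$ is affine;
\item[(b)] $\E\,\mathrm{Var}(x^\top v\mid x^\top\theta)\ge\sigma_x\|v\|^2$ for all $\theta\in\Theta$ and $v\perp\theta$.
\end{enumerate}
\end{assumption}

The covariance bound is Assumption 4 of CSW. As in their paper, it excludes a constant feature. Case (a) contains the whole regime of their main theorem, and linear demand at every $\delta_0$ (Lemma~\ref{lem:affine}). Case (b) is needed only beyond that regime. It is vacuous for $d=1$, and it holds whenever $P_\mX$ has a density bounded below on some ball. We write $\mW(\delta)$ for the set of $\delta$-Lipschitz maps $\mI\to\mP$, restricted to affine maps in case (a).

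\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\nx\cdot$ for the $L^2(P_\mX)$ norm, and $\trim_S$ for projection onto an interval $S$. The relation $a\lesssim b$ means $a\le Cb$. Constants depend only on $f,\mI,A,\mP,\sigma_r,\sigma_x,M_x,\theta_{\min}$ and $\delta_0$. They never depend on $T$, $d$, $\epsilon$ or $\gamma$.

\section{Optimal fair policies and proportional pricing}\label{sec:full}

\subsection{Cost of utility fairness}

Define the loss of a price, and of a policy, relative to unconstrained pricing:
\[
h(u,\alpha,p)=r(u,\alpha,p^*(u,\alpha))-r(u,\alpha,p),\qquad \ell(\pi)=\E\,h(x^\top\theta_0,\alpha_0,\pi(x)).
\]
Let $g=\sqrt{\ell(\pi^*)}$. Then $g^2$ is the cost of fairness, and the one-period regret of $\pi$ is $\ell(\pi)-g^2$. Let $M_r=\max|\partial_p^2r|$. The next lemma takes the place of concavity in our analysis. All proofs are in the appendix.

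\begin{lemma}\label{lem:h}
The function $p^*$ is $C^1$, and $\sqrt h$ is Lipschitz on $\mI\times A\times\mP$. Moreover, for $\lambda\in[0,1]$ and $t\in[0,1-\lambda]$,
\begin{equation}\label{eq:contract}
h\big(u,\alpha,p^*+t(p-p^*)\big)\le(1-\lambda\sigma_r/M_r)\,h(u,\alpha,p).
\end{equation}
\end{lemma}

Thus a parameter error $\eta$ moves $\sqrt\ell$ by $O(\eta)$ and costs $O(g\eta+\eta^2)$ per period. The cost is linear in $\eta$ only to the extent that fairness binds.

The following is the affine structure found by CSW, whose condition $\delta_0\le\sigma_u/M_r$ serves to ensure $\delta_0\le\partial_up^*$. We include a short proof.

\begin{lemma}\label{lem:affine}
Some optimal shape is affine if $\delta_0\le\min_u\partial_up^*(u,\alpha_0)$, or if $f(v)=v$.
\end{lemma}

\subsection{The elasticity condition}

Under the proportional policy $p=c\,x^\top\theta_0$, the parameters $(\theta_0,\alpha_0)$ and $((1-\eta)\theta_0,\alpha_0-\eta/c)$ produce the same demand. We measure how far such policies are from optimal by
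\[
\Gamma=\min_{|c|\le\delta_0}\sqrt{\ell\big(\trim_\mP(c\,x^\top\theta_0)\big)}-g\ \ge 0.
\]
The \emph{elasticity condition} is
\begin{equation}\label{eq:E}
u\,\partial_up^*(u,\alpha)\le p^*(u,\alpha)\qquad\text{for all }(u,\alpha)\in\mI\times A.\tag{E}
\end{equation}
For positive utilities, it says that the optimal price grows no faster than in proportion to utility. In the examples, $q=\alpha p^*$ solves $f(u-q)=qf'(u-q)$.

\begin{example}[Linear demand]
For $f(v)=v$ we have $q=u/2$, so \eqref{eq:E} holds with equality.
\end{example}

\begin{example}[Logistic demand]
For $f(v)=e^v/(1+e^v)$, put $W=e^{u-q}$. Then $q=1+W$, $u=1+W+\ln W$ and $q'=W/(1+W)$. So \eqref{eq:E} reads $W\ln W\le1+W$, that is, $W\le3.59\ldots$ or $u\le5.86\ldots$. The main theorem of CSW assumes $f'>\alpha\overline p|f''|/2$. At the optimal price this forces $W<3$, so it implies \eqref{eq:E}.
\end{example}

\begin{example}[Exponential demand]
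For $f(v)=1-e^{-v}$ we have $u=q+\ln(1+q)$. Condition \eqref{eq:E} reads $(1+q)\ln(1+q)\le q$, which fails for all $q>0$.
\end{example}

\begin{theorem}\label{thm:structure}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:uni} hold.
\begin{enumerate}
\item If \eqref{eq:E} holds, then $g\lesssim\Gamma$ for every $\delta_0$, $\beta_0$ and $P_\mX$.
\item If \eqref{eq:E} fails, there are a compact interval $U\subset\operatorname{int}\mI$, a value $\alpha_*\in\operatorname{int}A$ and a slope $c_*\ne0$ with the following properties. Let the utility $u$ be uniform on $U$, $\alpha_0=\alpha_*$ and $\delta_0=|c_*|$. Then $c_*U\subset\mP$, $g>0$, and every $\delta_0$-Lipschitz $\varpi:U\to\mP$ satisfies
\begin{equation}\label{eq:growth}
\ell(\varpi(u))-\ell(c_*u)\gtrsim\E\,(\varpi(u)-c_*u)^2.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 explains the square-root rate. After $n$ periods of near-optimal pricing, the parameter error is of order $1/(\Gamma\sqrt n)$. Its first-order cost is $g/(\Gamma\sqrt n)\lesssim1/\sqrt n$. So the instances on which errors are costly are also those on which good prices are informative.

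\section{Fair contextual pricing with demand learning}

\subsection{Lower bounds}\label{sec:lower}

Let $\bar\delta=\max_{\mI\times A}|\partial_up^*|$. If $\delta_0\ge\bar\delta$, the constraint never binds for a seller who knows $\beta_0$.

\begin{theorem}\label{thm:lower}
Fix any $f,\mI,A,\mP$ as in Assumptions~\ref{as:bdd} and~\ref{as:uni}, and any $\delta_0\in(0,\bar\delta)$. There are constants $c_0,\epsilon_0>0$ such that the following holds. For each $d$ there is a set-up $(\mX,P_\mX,\Theta)$ with Bernoulli demand, satisfying Assumptions~\ref{as:bdd} and~\ref{as:ctx}(b) with constants independent of $d$, such that for all $T$, $\gamma$ and $\epsilon\in[0,\epsilon_0]$:
\begin{enumerate}
\item If an algorithm attains $B$ at resolution $\epsilon$, then $B\ge c_0\min\{T,\sqrt{\Lambda T}\}$.
\item If $d\ge2$, then also $B\ge c_0\min\{T,\sqrt{LT}/\epsilon\}$. For exact fairness, $B\ge c_0T$.
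\item If $d\ge2$, no algorithm has both $\Reg\le c_0T$ and $\Viol\le c_0\min\{T,\sqrt{LT}\}$ with probability $1-\gamma$ under every $\beta_0$.
\end{enumerate}
If \eqref{eq:E} fails, then $\delta_0\in(0,\bar\delta)$ can be chosen so that, in addition:
\begin{enumerate}
\item[4.] If an algorithm attains $B$ at resolution $\epsilon$, then $B\ge c_0\min\{T,\Lambda^{1/3}T^{2/3}\}$.
\end{enumerate}
\end{theorem}

The reason for parts 2 and 3 is geometric. A seller who cannot distinguish two nearby directions of $\theta_0$ must be fair for both. An exactly fair price is constant along the level sets of each. By alternating between the two families of level sets, one can travel across the context space, so the price cannot be personalized.

\begin{remark}\label{rem:exact}
Theorem 4 of CSW asserts exact fairness and $\tilde O(T^{2/3})$ regret in every dimension. Part 2 rules this out for $d\ge2$, for example for logistic demand with $\mI=[-1,1]$, $A=[1.8,2]$, $\mP=[0,1]$ and small $\delta_0$. Their proof bounds $|(x-x')^\top(\hat\theta-\theta_0)|$ by a multiple of $|(x-x')^\top\theta_0|$, which fails when $x-x'\perp\theta_0$. The step is valid up to constants if $|(x-x')^\top\theta_0|\ge\epsilon\|x-x'\|$ on $\mX$. In that case our guarantee is exact fairness too.
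\end{remark}

\subsection{Algorithm design}

The algorithm runs in $K=\lceil\log_2(T+1)\rceil$ epochs. Epoch $k$ has $n_k=2^{k-1}$ periods, and the last epoch is cut off at $T$. Given $\epsilon\in(0,1]$, set
\[
\Lambda_k=\Lambda+K-k,\qquad L_k=d+\Lambda_k,\qquad s_k=\sqrt{L_k/n_k},\qquad \bar s_k=\sqrt{\Lambda_k/n_k},\qquad\tau_k=s_k/\epsilon.
\]
In each period of epoch $k$, the seller \emph{experiments} with probability $\rho_k$ by posting a flat price drawn uniformly from $\{\underline p,\overline p\}$. Let $\chi_p$ indicate an experiment at price $p$. Let $\PP_k$ denote the average over the periods of epoch $k$, and write $z_t=(x_t,-p_t)$.

After epoch $k<K$, let $\check\beta$ minimize $\PP_k[F(z^\top\beta)-y\,z^\top\beta]$ over $\Theta\times A$, where $F'=f$. The confidence set $\mC_{k+1}$ consists of all $\beta=(\theta,\alpha)\in\Theta\times A$ with
\begin{align}
\PP_k\big(z^\top(\beta-\check\beta)\big)^2&\le(8s_k/\mu)^2,\label{eq:C1}\\
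\Big|\PP_k\Big[\frac{2\chi_p\,y}{\rho_k}-f(x^\top\theta-\alpha p)\Big]\Big|&\le\frac{4\bar s_k}{\sqrt{\rho_k}}+\frac{6\bar s_k^2}{\rho_k}\qquad\text{for }p\in\{\underline p,\overline p\}.\label{eq:C2}
\end{align}
If this set is empty, we replace it by $\Theta\times A$.

\begin{algorithm}[h]
\caption{Utility-fair pricing with adaptive experimentation}\label{alg}
\begin{algorithmic}[1]
\State Set $\mC_1=\Theta\times A$, $\varpi_1\equiv\underline p$ and $\rho_1=1/2$.
\For{$k=1,\dots,K$}
\State Pick any $\hat\beta_k=(\hat\theta_k,\hat\alpha_k)\in\mC_k$, and write $\hat u_k=x^\top\hat\theta_k$.
\If{$k\ge2$}
\State Decompose each $\theta$ as $(1+a)\hat\theta_k+w$ with $w\perp\hat\theta_k$.
\State Let $a_k$ and $w_k$ be the maxima of $|a|$ and $\|w\|$ over $\mC_k$.
\State $\tilde\delta_k\gets\delta_0(1-a_k)_+/(1+w_k/\epsilon)$.\Comment{safe slope}
\State Let $\varpi_k$ minimize $\PP_{k-1}h(\hat u_k,\hat\alpha_k,\varpi(\hat u_k))$ over $\mW(\tilde\delta_k)$, with minimum $\hat g_k^2$.
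\State $\hat\kappa_k^2\gets\min_{|c|\le\delta_0}\PP_{k-1}(\varpi_k(\hat u_k)-c\,\hat u_k)^2$.\Comment{distance from proportional}
\State $m_k\gets(\hat g_k\bar s_k)^{2/3}$ and $m_k'\gets\hat g_ks_k/(\tau_k+\hat\kappa_k^2)^{1/2}$.
\State $\rho_k\gets\min\big\{1/2,\ \tau_k+m_k\mathbf 1\{m_k<m_k'\}\big\}$.\Comment{experimentation rate}
\EndIf
\State In each period, experiment with probability $\rho_k$; otherwise use $\hat\pi_k=\varpi_k(\hat u_k)$.
\State If $k<K$, form $\mC_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} differs from that of CSW in three ways. It estimates the parameters from ordinary sales as well as from experiments. It treats the error $a_k$ in the scale of $\theta_0$ separately from the error $w_k$ in its direction: only the first suffers from collinearity, and only the second is amplified by $1/\epsilon$. Finally, it compares the cost $m_k$ of learning the scale by experiments with the cost $m_k'$ of learning it from ordinary sales, and takes the cheaper route.

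\subsection{Fairness and regret analysis}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:bdd}--\ref{as:ctx} hold. For every $\delta_0>0$, $\epsilon\in(0,1]$ and $T\ge1$, Algorithm~\ref{alg} satisfies the following with probability at least $1-\gamma$.
\begin{enumerate}
\item \textbf{(Fairness.)} All of $\pi_1,\dots,\pi_T$ are $(\delta_0,\epsilon)$-UF, and $\Viol\lesssim\sqrt{LT}$.
\item \textbf{(Regret.)} With $g/\Gamma$ read as $+\infty$ when $\Gamma=0$,
\[
\Reg\lesssim\frac{\sqrt{LT}}{\epsilon}+\min\Big\{\Lambda^{1/3}(gT)^{2/3},\ \frac g\Gamma\sqrt{LT}\Big\}.
\]
In particular, $\Reg\lesssim\sqrt{LT}/\epsilon$ under \eqref{eq:E}.
\end{enumerate}
\end{theorem}

The algorithm does not need to know $g$, $\Gamma$ or $P_\mX$. A flat price attains $B=T$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the minimax regret. By this we mean the least attainable $B$ in the worst set-up, with $\sigma_x,M_x,\theta_{\min}$ fixed so as to admit the set-ups of Theorem~\ref{thm:lower}.

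\begin{corollary}\label{cor:minimax}
Let $d\ge2$ and $\epsilon\in[0,\epsilon_0]$. If \eqref{eq:E} holds, the minimax regret is of order $\min\{T,\sqrt{LT}/\epsilon\}$ for every $\delta_0\in(0,\bar\delta)$. If \eqref{eq:E} fails, it is at most of order $\min\{T,\sqrt{LT}/\epsilon+\Lambda^{1/3}T^{2/3}\}$ for every $\delta_0$, and exactly of this order for some $\delta_0$. For $d=1$ and exact fairness, the same statements hold with $\epsilon$ replaced by $1$ in the rates.
\end{corollary}

\begin{remark}\label{rem:linear}
For linear demand with $d=1$, taking $\gamma=T^{-2}$ gives exact fairness and regret $O(\sqrt{T\ln T})$, also in expectation. This is the setting in which CSW construct their $\Omega(T^{2/3})$ bound. Their null instance has $g=0$, and their proof charges $\Omega(\eta)$ per period for reducing the slope by $\eta$. The true charge there is $O(\eta^2)$, as follows from Lemma~\ref{lem:h} or from their own formula for the cost of fairness. By Theorem~\ref{thm:lower}, their exponent is correct for the links that violate \eqref{eq:E}.
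\end{remark}

\section{Conclusions}

Learning under utility fairness has two separate costs. Uncertainty about the direction of $\theta_0$ costs $\sqrt{(d+\Lambda)T}/\epsilon$ for every link. Uncertainty about its scale costs order $\sqrt T$ or $T^{2/3}$, according to the elasticity condition. Two questions remain open. Our results do not cover non-affine optimal shapes when $d\ge2$ and Assumption~\ref{as:ctx}(b) fails. Also, although Algorithm~\ref{alg} re-optimizes only $O(\log T)$ times, we do not claim that these updates run in time polynomial in $d$.

\newpage
\appendix
\begin{center}\Large\bf Appendix: proofs\end{center}

\section{Proofs of the lemmas in Sec.~\ref{sec:full}}

\subsection{Proof of Lemma~\ref{lem:h}}

By Assumption~\ref{as:uni}, $p^*$ is the only zero of $\partial_pr$ in $\mP$, and $\partial_p^2r\le-\sigma_r$ there. The implicit function theorem shows that $p^*$ is $C^1$. Integration gives
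\begin{equation}\label{eq:quad}
\tfrac{\sigma_r}2(p-p^*)^2\le h(u,\alpha,p)\le\tfrac{M_r}2(p-p^*)^2.
\end{equation}
Since $\partial_pr$ vanishes at $p^*$, the gradient of $h$ in $(u,\alpha,p)$ is $\nabla r(u,\alpha,p^*)-\nabla r(u,\alpha,p)$. Hence $\|\nabla h\|\lesssim|p-p^*|\lesssim\sqrt h$. So $\sqrt{h+t}$ is Lipschitz uniformly in $t>0$, and we let $t\downarrow0$.

For \eqref{eq:contract}, put $p_s=p^*+s(p-p^*)$ and suppress $(u,\alpha)$. Then
\[
h(p)-h(p_t)=-\int_t^1(p-p^*)\,\partial_pr(p_s)\,ds\ge\frac{\sigma_r}2(1-t^2)(p-p^*)^2\ge\frac{\lambda\sigma_r}{M_r}h(p).\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:affine}}

Write $p^*(u)=p^*(u,\alpha_0)$ and suppose $\partial_up^*\ge\delta_0$. For a $\delta_0$-Lipschitz shape $\varpi$, the function $p^*-\varpi$ is nondecreasing. Let $u_0$ be one of its zeros. If it has none, let $u_0=\min\mI$ when it is positive and $u_0=\max\mI$ when it is negative. In each case the line $p^*(u_0)+\delta_0(u-u_0)$ lies between $\varpi(u)$ and $p^*(u)$ for all $u\in\mI$. It therefore takes values in $\mP$, and by unimodality it earns at least as much as $\varpi$.

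If $f(v)=v$, then $p^*(u)=u/(2\alpha_0)$. Either this shape is itself fair, or the first case applies.\hfill$\square$

\section{Proof of Theorem~\ref{thm:structure}}

\noindent\textbf{Part 1.} We improve each proportional policy by moving it toward $p^*$. Let $[p_-,p_+]\subset(\underline p,\overline p)$ be the range of $p^*$ on $\mI\times A$, and write $p^*(u)=p^*(u,\alpha_0)$. By \eqref{eq:E}, the derivative $D(u)$ of $u/p^*(u)$ is nonnegative, and it is bounded by a constant. Fix a constant $\lambda>0$ with $\lambda D\le1$ and $\lambda\le\min\{p_--\underline p,\ \overline p-p_+\}$. Then $\lambda/p^*(u)\in[\lambda,1]$. For $|c|\le\delta_0$, define
\[
\psi(u)=cu+\frac{\lambda}{p^*(u)}\big(p^*(u)-cu\big),\qquad\varpi=\trim_{[p_-,p_+]}\psi.
\]
Since $\psi'=c(1-\lambda D)$, the shape $\varpi$ is $\delta_0$-Lipschitz.

Let $p=\trim_\mP(cu)$. Both $p$ and $\varpi(u)$ lie weakly on the same side of $p^*(u)$ as $cu$. If $cu\in\mP$, then $|\varpi-p^*|\le|\psi-p^*|\le(1-\lambda)|p-p^*|$. Otherwise $p$ is an endpoint of $\mP$, and $|\varpi-p^*|\le|p-p^*|-\lambda\le(1-\lambda)|p-p^*|$. Apply \eqref{eq:contract}, take expectations and minimize over $c$. This gives $g^2\le(1-\lambda\sigma_r/M_r)(g+\Gamma)^2$, so $g\lesssim\Gamma$.

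\medskip\noindent\textbf{Part 2.} By continuity, \eqref{eq:E} fails at an interior point $(u_0,\alpha_*)$. Here $u_0\ne0$ because $p^*>0$. We suppress $\alpha_*$. Fix $\varrho>0$ such that $N=[p^*(u_0)-\varrho,p^*(u_0)+\varrho]\subset\mP$, and such that $\partial_p^2r(u,p)\le-\sigma_r/2$ whenever $|u-u_0|\le\varrho$ and $p\in N$. Let $U$ be a short interval around $u_0$ on which $u\ne0$ and $\phi(u)=p^*(u)/u$ is strictly increasing. Take it short enough that $|U|\le\varrho$ and $\phi(u_1)u\in N$ for all $u,u_1\in U$.

The sign of $\partial_pr(u,\phi(u_1)u)$ is that of $p^*(u)-\phi(u_1)u$, which is that of $u_0(u-u_1)$. Its mean over $u\in U$ thus has opposite signs when $u_1$ is at the two ends of $U$. Choose $u_1$ so that this mean is zero, and set $c_*=\phi(u_1)$ and $\delta_0=|c_*|$.

Let $\varpi$ be $\delta_0$-Lipschitz and put $\Delta(u)=\varpi(u)-c_*u$. As $c_*$ has the sign of $u_0$, the function $u_0\Delta$ is nonincreasing. Therefore
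\[
\E[\partial_pr(u,c_*u)\Delta(u)]=\E\big[\partial_pr(u,c_*u)\big(\Delta(u)-\Delta(u_1)\big)\big]\le0.
\]
If $\varpi(U)\subset N$, Taylor's theorem gives $\ell(\varpi(u))-\ell(c_*u)\ge\frac{\sigma_r}4\E\Delta^2$. Otherwise $|\varpi-p^*|\ge\varrho-O(|U|)$ throughout $U$, whereas $|c_*u-p^*|=O(|U|)$. For short enough $U$, \eqref{eq:quad} then gives $\ell(\varpi(u))-\ell(c_*u)\ge\sigma_r\varrho^2/4\gtrsim\E\Delta^2$. This proves \eqref{eq:growth}. In particular $c_*u$ is optimal. It differs from $p^*(u)$ for $u\ne u_1$, so $g>0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The set-up}

Choose $\alpha_*\in\operatorname{int}A$ and a compact interval $U\subset\operatorname{int}\mI$ on which $p^*(\cdot,\alpha_*)$ is not $\delta_0$-Lipschitz. For part 4, take $U,\alpha_*,\delta_0$ from Theorem~\ref{thm:structure}; they have this property because $g>0$. Let
\[
Z=\{\zeta\in\R^{d-1}:\|\zeta\|_1\le\sqrt{d-1}\},\qquad\mX=U\times Z.
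\]
The context is $x=(u,\zeta)$, with $u$ uniform on $U$ and $\zeta$ independent of $u$. The law of $\zeta$ is the equal mixture of the uniform laws on $Z$ and on its vertices. It is centered, with covariance between $I_{d-1}/2$ and $I_{d-1}$. Set
\[
\Theta=\{(\vartheta,\theta'):|\vartheta-1|\le\nu,\ \|\theta'\|_\infty\le\nu/\sqrt{d-1}\},
\]
so that $|\zeta^\top\theta'|\le\nu$. For $d=1$, omit $\zeta$ and $\theta'$. The constant $\nu\le\min\{1/2,|U|/8\}$ is small enough that all utilities lie in a fixed compact subset of $\operatorname{int}\mI$. Since $f'\ge\mu$, purchase probabilities are then bounded away from $0$ and $1$.

Only Assumption~\ref{as:ctx}(b) needs checking. With probability at least $1/2$, the utility $x^\top\theta$ lies in $\vartheta U$ at distance more than $\nu$ from its ends. At such a value, the density of $x^\top\theta$ given $\zeta$ does not depend on $\zeta$. Conditioning on that value therefore leaves the law of $\zeta$ unchanged. For $v\perp\theta$, the vector $\tilde v=v-(v_1/\vartheta)\theta$ has first coordinate zero and norm at least $\|v\|$. Given $x^\top\theta$, the variables $x^\top v$ and $x^\top\tilde v$ differ by a constant. Hence $\E\,\mathrm{Var}(x^\top v\mid x^\top\theta)\ge\|v\|^2/4$.

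\subsection{Deviation analysis and testing}

Let $\beta_*=(e_1,\alpha_*)$, and let $\reg_*(\pi)$ be the one-period regret under $\beta_*$. The cost of fairness $g_*^2$ under $\beta_*$ is a positive constant. We call the maps $u\mapsto\pi(u,\zeta)$ the \emph{slices} of $\pi$.

\begin{lemma}\label{lem:slice}
There is a constant $c_1>0$ such that, for $t\in[0,1]$, every policy with $(1-t)\delta_0$-Lipschitz slices has $\reg_*(\pi)\ge c_1t$.
\end{lemma}
\begin{proof}
By independence it suffices to treat a single slice $\varpi$. For $\lambda=t\delta_0/\bar\delta$, the function $(1-\lambda)\varpi+\lambda p^*$ is $\delta_0$-Lipschitz. By \eqref{eq:contract}, $g_*^2\le(1-\lambda\sigma_r/M_r)\,\ell(\varpi(u))$. Hence $\ell(\varpi(u))-g_*^2\ge\lambda\sigma_rg_*^2/M_r$.
\end{proof}

Let $P_\beta$ be the law of the history under $\beta$. The chain rule and the bound $\kl(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ give
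\begin{equation}\label{eq:kl}
\kl(P_\beta\|P_{\beta'})\lesssim\E_\beta\sum_{t=1}^T\big(z_t^\top(\beta-\beta')\big)^2.
\end{equation}
If an event $G$ has $P(G)\ge1-\gamma$ and $Q(G)\le\gamma'\le\gamma\le1/8$, data processing gives
\begin{equation}\label{eq:test}
\kl(P\|Q)\ge(1-\gamma)\ln(1/\gamma')-\ln2\ge\tfrac12\ln(1/\gamma').
\end{equation}
Below, $c_2\in(0,\nu]$ is a sufficiently small constant, and $\epsilon_0\le1/4$.

\subsection{Uncertainty in scale: parts 1 and 4}

Suppose an algorithm attains $B$. Let $G$ be the event that, evaluated under $\beta_*$, all policies are $(\delta_0,\epsilon)$-UF and $\Reg\le B$. Then $P_{\beta_*}(G)\ge1-\gamma$. Consider $\beta'=((1-\eta)e_1,\alpha')$ with $\eta\le\nu$ and $\alpha'\in A$. A policy that is $(\delta_0,\epsilon)$-UF under $\beta'$ has $(1-\eta)\delta_0$-Lipschitz slices. So if $B<c_1\eta T$, Lemma~\ref{lem:slice} gives $P_{\beta'}(G)\le\gamma$.

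For part 1, take $\alpha'=\alpha_*$ and $\eta=c_2\min\{1,\sqrt{\Lambda/T}\}$. By \eqref{eq:kl}, the divergence is at most $C\eta^2T<\Lambda/2$. By \eqref{eq:test}, we must have $B\ge c_1\eta T$.

For part 4, take $\eta=c_2\min\{1,(\Lambda/T)^{1/3}\}$ and $\alpha'=\alpha_*-\eta/c_*$, and suppose $B<c_1\eta T$. Now $z^\top(\beta_*-\beta')=(\eta/c_*)(c_*u-p)$. If $\pi$ is $(\delta_0,\epsilon)$-UF under $\beta_*$, its slices are $\delta_0$-Lipschitz. So \eqref{eq:growth} gives $\nx{\pi-c_*u}^2\lesssim\reg_*(\pi)$, and in particular $\reg_*(\pi)\ge0$.

Let $G^t$ be the event that $\pi_1,\dots,\pi_t$ are $(\delta_0,\epsilon)$-UF under $\beta_*$ and $\sum_{i\le t}\reg_*(\pi_i)\le B$. These events decrease to $G^T=G$, and $G^t$ is determined before $(x_t,y_t)$ is drawn. Replace $y_t$ by $0$ whenever $G^t$ fails. This does not change the probability of $G$ under either parameter. The divergence between the modified histories is at most
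\[
C\eta^2\,\E_{\beta_*}\sum_t\mathbf 1_{G^t}\nx{\pi_t-c_*u}^2\lesssim\eta^2B\lesssim\eta^3T.
\]
For small $c_2$ this is below $\Lambda/2$, contradicting \eqref{eq:test}. Hence $B\ge c_1\eta T$.

\subsection{Uncertainty in direction: parts 2 and 3}

A greedy packing of the cube at Hamming distance $(d-1)/4$ gives unit vectors $\omega_1,\dots,\omega_M\in\{\pm1\}^{d-1}/\sqrt{d-1}$ with pairwise distances at least $1$. By Hoeffding's inequality, $M\ge e^{(d-1)/8}$, and so $M\ge2$. Let $\theta_i=(1,\eta\omega_i)$ and $\beta_i=(\theta_i,\alpha_*)$, where $0<\eta\le c_2\min\{1,\sqrt{L/T}\}$.

We first show that \emph{there are no disjoint events $G_1,\dots,G_M$ with $P_{\beta_i}(G_i)\ge1-\gamma$ for all $i$}. Otherwise some $i\ne1$ has $P_{\beta_1}(G_i)\le\gamma/(M-1)$. Then \eqref{eq:test} gives $\kl(P_{\beta_i}\|P_{\beta_1})\ge\frac12\ln((M-1)/\gamma)\ge L/16$. But \eqref{eq:kl} bounds this divergence by $C\eta^2T<L/16$.

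Utilities under $\beta_i$ and $\beta_*$ differ by at most $\eta$. So each policy's revenue differs by $O(\eta)$. Applying the optimal shape of $\beta_*$ to $x^\top\theta_i$ shows that the benchmark falls by at most $O(\eta)$. The one-period regret under $\beta_i$ therefore satisfies
\begin{equation}\label{eq:transfer}
\reg_i(\pi)\ge\reg_*(\pi)-C_1\eta\qquad\text{for every }\pi.
\end{equation}

Fix $i\ne j$, let $e$ be the unit vector along $\omega_j-\omega_i$, and put $b=e^\top\omega_j=-e^\top\omega_i\in[1/2,1]$. For $s>0$, let $v_\pm=(1,\pm se)$. Then
\[
v_+^\top\theta_i=v_-^\top\theta_j=1-s\eta b,\qquad\|v_\pm\|\le1+s.
\]
Suppose $\pi$ is continuous and $|\pi(x+tv_\pm)-\pi(x)|\le t\lambda_\pm$ whenever $t>0$ and both points lie in $\mX$. Then \emph{its slices are $\frac12(\lambda_++\lambda_-)$-Lipschitz}. Indeed, for $\zeta\in\operatorname{int}Z$, we can go from $(u,\zeta)$ to $(u',\zeta)$ by alternating short steps of equal size along $v_+$ and $v_-$. Continuity covers the boundary of $Z$.

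\medskip\noindent\textbf{Part 2.} Let $0<\epsilon\le\epsilon_0:=\min\{1/4,\,c_1/(16C_1)\}$. Take $\eta=c_2\min\{\epsilon,\sqrt{L/T}\}$ and $s=1/(4\epsilon)$. Then
\[
\epsilon\|v_\pm\|\le\tfrac12\le1-s\eta b\le1-\eta/(8\epsilon).
\]
So a policy that is $(\delta_0,\epsilon)$-UF under both $\beta_i$ and $\beta_j$ has $(1-\eta/(8\epsilon))\delta_0$-Lipschitz slices. By Lemma~\ref{lem:slice} and \eqref{eq:transfer}, it has $\reg_i(\pi)\ge c_1\eta/(16\epsilon)$. If $B<c_1\eta T/(16\epsilon)$, the algorithm's success events under $\beta_1,\dots,\beta_M$ are therefore disjoint, which is impossible. The case $\epsilon=0$ follows because an exactly fair policy is fair at every resolution.

\medskip\noindent\textbf{Part 3.} Take $\eta=c_2\min\{1,\sqrt{L/T}\}$ with $C_1c_2\le c_1/2$, and $s=1/(\eta b)$. Then $v_+^\top\theta_i=v_-^\top\theta_j=0$ and $\|v_\pm\|\le3/\eta$. A policy with finite violations $\xi_i,\xi_j$ under $\beta_i,\beta_j$ has $\frac3{2\eta}(\xi_i+\xi_j)$-Lipschitz slices. Compare each slice with its value at the midpoint of $U$, and apply Lemma~\ref{lem:slice} with $t=1$ and \eqref{eq:transfer}. This gives
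\[
\reg_i(\pi)\ge c_1/2-C_2(\xi_i+\xi_j)/\eta.
\]
Hence the events $G_i=\{\Reg\le c_1T/8$ and $\Viol\le c_1\eta T/(8C_2)$ under $\beta_i\}$ are disjoint. They cannot all have probability $1-\gamma$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}

We use throughout that $\bar s_k\le s_k\le\tau_k$, that $s_k\le s_{k-1}\le2s_k$, and that $\bar s_{k-1}\le2\bar s_k$. Also $g,\hat g_k\le1$, and $\|\theta\|\lesssim1$ on $\Theta$ because $\sigma_x\|\theta\|^2\le\mathrm{Var}(x^\top\theta)\le|\mI|^2$.

\subsection{The good event}

We use two standard facts about the empirical measure $P_n$ of $n$ independent samples from $P$. In both, $C$ is a universal constant.

\begin{fact}\label{fact:loc}
Let $\mathcal G$ be the set of functions bounded by $b$ in a linear space of dimension $D$. With probability $1-e^{-t}$, every $\varphi\in\mathcal G$ satisfies $P\varphi^2\le2P_n\varphi^2+Cb^2(D+t)/n$.
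\end{fact}
This is Theorem 14.1 of \citet{Wai}. The class is star-shaped, and its localized Rademacher complexity at radius $\delta$ is at most $\delta\sqrt{D/n}$.

\begin{fact}\label{fact:vc}
With probability $1-e^{-t}$, every halfspace $S\subset\R^d$ satisfies $|P_n(S)-P(S)|\le C\sqrt{(d+t)/n}$.
\end{fact}
This is Theorem 8.3.23 of \citet{Ver}, combined with the bounded differences inequality.

\begin{lemma}\label{lem:good}
Let $\mathbb Q_k$ be the law of $z$ in epoch $k$, given the earlier epochs. With probability at least $1-\gamma$, (G1)--(G3) hold for all $k<K$, and (G4) holds for all $k\le K$.
\begin{enumerate}
\item[(G1)] $\beta_0$ satisfies \eqref{eq:C1} and \eqref{eq:C2}.
\item[(G2)] $\mathbb Q_k(z^\top(\beta-\beta'))^2\lesssim\PP_k(z^\top(\beta-\beta'))^2+s_k^2$ for all $\beta,\beta'\in\Theta\times A$.
\item[(G3)] $|\PP_k\varphi(x^\top\theta)-\E\varphi(x^\top\theta)|\lesssim\mathrm{Lip}(\varphi)\,s_k$ for all $\theta\in\Theta$ and Lipschitz $\varphi:\mI\to\R$.
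\item[(G4)] Epoch $k$ contains at most $n_k(2\rho_k+4s_k^2)$ experiments.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the earlier epochs. Given all contexts and prices of epoch $k$, the errors $\upsilon_t=y_t-f(z_t^\top\beta_0)$ are independent and centered, and each has a range of length one. Let $\Pi$ project onto the column space of the design matrix. The unit sphere of that space has a $1/2$-net of size at most $5^{d+1}$. By Hoeffding's inequality, $\|\Pi\upsilon\|\le4\sqrt{L_k}$ except with probability $5^{d+1}e^{-8L_k}\le e^{-4L_k}$. For $\Delta=\check\beta-\beta_0$, the optimality of $\check\beta$ and the strong convexity of $F$ give
\[
\frac\mu2\sum_t(z_t^\top\Delta)^2\le\sum_t\upsilon_tz_t^\top\Delta\le\|\Pi\upsilon\|\Big(\sum_t(z_t^\top\Delta)^2\Big)^{1/2}.
\]
This yields \eqref{eq:C1}. At $\beta_0$, the summands in \eqref{eq:C2} are i.i.d.\ and centered, with absolute value and variance at most $2/\rho_k$. Bernstein's inequality gives \eqref{eq:C2} for both prices, except with probability $4e^{-4\Lambda_k}$.

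Fact~\ref{fact:loc} with $b=|J|$ and $t=4L_k$ gives (G2). Fact~\ref{fact:vc} with $t=4L_k$ gives (G3) after integration by parts on $\mI$. The number $N$ of experiments satisfies $\E e^N\le e^{2n_k\rho_k}$, so (G4) fails with probability at most $e^{-4L_k}$. The total failure probability is at most $8\sum_ke^{-4\Lambda_k}\le8\gamma^4/(1-e^{-4})\le\gamma$.
\end{proof}

The rest of the proof takes place on this event. In particular, $\beta_0\in\mC_k$ for all $k$.

\subsection{Analysis of the confidence sets}

Let $\eta_k$ be the diameter of $\mC_k$, and let $\kappa_k=\min_{|c|\le\delta_0}\nx{\hat\pi_k-c\,\hat u_k}\le1$.

\begin{lemma}\label{lem:conf}
For $k<K$,
\begin{equation}\label{eq:eta}
\eta_{k+1}\lesssim\min\Big\{\frac{s_k}{\sqrt{\rho_k+\kappa_k^2}},\ \ s_k+\frac{\bar s_k}{\sqrt{\rho_k}}\Big\}.
\end{equation}
Moreover, $\eta_k\lesssim\sqrt{s_k}$ for all $k$, and $a_k\lesssim\eta_k$ and $w_k\lesssim s_k$ for $k\ge2$.
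\end{lemma}
\begin{proof}
Let $(\Delta_\theta,\Delta_\alpha)=\beta-\beta'$ with $\beta,\beta'\in\mC_{k+1}$. Combine \eqref{eq:C1} with (G2), and split $\mathbb Q_k$ into ordinary periods and experiments. Since $\rho_k\le1/2$, and experimental prices are independent of $x$ with constant variance,
\begin{equation}\label{eq:info}
\nx{x^\top\Delta_\theta-\Delta_\alpha\hat\pi_k}\lesssim s_k,\qquad\sqrt{\rho_k}\,|\Delta_\alpha|\lesssim s_k.
\end{equation}
The first bound and the covariance assumption give $\|\Delta_\theta\|\lesssim s_k+|\Delta_\alpha|$. So for \eqref{eq:eta} it suffices to bound $|\Delta_\alpha|$.

\emph{First bound in \eqref{eq:eta}.} Write $\Delta_\theta=b\hat\theta_k+v$ with $v\perp\hat\theta_k$. The function in the first norm of \eqref{eq:info} is $x^\top v$ plus a function of $\hat u_k$. Its mean square is at least $\sigma_x\|v\|^2$. In case (b) this is the assumption. In case (a) the added function is affine, so the variance is $\mathrm{Var}(x^\top(v+b'\hat\theta_k))\ge\sigma_x\|v\|^2$ for some $b'$. Hence
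\begin{equation}\label{eq:v}
\|v\|\lesssim s_k,\qquad\nx{b\,\hat u_k-\Delta_\alpha\hat\pi_k}\lesssim s_k.
\end{equation}
Because $\varpi_k$ is $\delta_0$-Lipschitz, standard deviations satisfy $\mathrm{sd}(\hat\pi_k)\le\delta_0\,\mathrm{sd}(\hat u_k)$. So $(|c|-\delta_0)\,\mathrm{sd}(\hat u_k)\le\nx{\hat\pi_k-c\,\hat u_k}$ for every real $c$, and $\mathrm{sd}(\hat u_k)\gtrsim1$. Projecting $c$ onto $[-\delta_0,\delta_0]$ shows that $\kappa_k\lesssim\nx{\hat\pi_k-c\,\hat u_k}$ for every real $c$. Thus \eqref{eq:v} gives $\kappa_k|\Delta_\alpha|\lesssim s_k$. Together with \eqref{eq:info}, this proves the first bound.

\emph{Second bound in \eqref{eq:eta}.} For $p\in\{\underline p,\overline p\}$, \eqref{eq:C2} and (G3) give
\[
\big|\E[f(x^\top\theta-\alpha p)-f(x^\top\theta'-\alpha'p)]\big|\lesssim s_k+\bar s_k/\sqrt{\rho_k}.
\]
The term $\bar s_k^2/\rho_k$ can be dropped because the left side is at most one. By the mean value theorem, the integrand equals
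\[
\mu_p(x)\big[(x^\top\Delta_\theta-\Delta_\alpha\hat\pi_k)+\Delta_\alpha(\hat\pi_k-p)\big],\qquad\mu\le\mu_p(x)\lesssim1.
\]
The first term contributes $O(s_k)$ by \eqref{eq:info}, and $\hat\pi_k-p$ has constant sign. So $|\Delta_\alpha|\,\E|\hat\pi_k-p|\lesssim s_k+\bar s_k/\sqrt{\rho_k}$. The two values of $\E|\hat\pi_k-p|$ sum to $\overline p-\underline p$, which proves the second bound.

\emph{Remaining claims.} We have $\rho_k\ge\min\{1/2,s_k\}$, $\eta_k\lesssim1$ and $s_1\ge1$. With \eqref{eq:eta}, these give $\eta_k\lesssim\sqrt{s_k}$ for all $k$. Clearly $a_k\le\eta_k/\theta_{\min}$. Finally take $\beta'=\hat\beta_{k+1}$ and write
\[
\Delta_\theta=b\hat\theta_{k+1}+b(\hat\theta_k-\hat\theta_{k+1})+v.
\]
Here $|b|\lesssim\eta_{k+1}$. Also $\|\hat\theta_k-\hat\theta_{k+1}\|\le\eta_k+\eta_{k+1}$, since both sets contain $\beta_0$. Hence $w_{k+1}\lesssim\eta_{k+1}(\eta_k+\eta_{k+1})+s_k\lesssim s_{k+1}$.
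\end{proof}

\subsection{Fairness analysis}

Flat prices, including $\hat\pi_1$, are exactly fair. For $k\ge2$, write $\theta_0=(1+a)\hat\theta_k+w$ with $|a|\le a_k$ and $\|w\|\le w_k$. For $v=x-x'$ we have $(1-a_k)_+|v^\top\hat\theta_k|\le|v^\top\theta_0|+w_k\|v\|$. Therefore
\[
|\hat\pi_k(x)-\hat\pi_k(x')|\le\tilde\delta_k|v^\top\hat\theta_k|\le\delta_0\,\frac{|v^\top\theta_0|+(w_k/\epsilon)\,\epsilon\|v\|}{1+w_k/\epsilon}.
\]
The fraction is a weighted average of $|v^\top\theta_0|$ and $\epsilon\|v\|$, so $\hat\pi_k$ is $(\delta_0,\epsilon)$-UF. The same display gives $\xi(\hat\pi_k)\le\delta_0w_k\lesssim s_k$. Since $n_K\le T$,
\begin{equation}\label{eq:sums}
\sum_kn_ks_k\le\sum_{j\ge0}\sqrt{(L+j)2^{-j}T}\lesssim\sqrt{LT},\qquad\text{and likewise}\quad\sum_kn_k\bar s_k^{2/3}\lesssim\Lambda^{1/3}T^{2/3}.
\end{equation}
The first sum proves $\Viol\lesssim\sqrt{LT}$.

\subsection{Analysis of the fitted policy}

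\begin{lemma}\label{lem:plug}
If $k\ge2$ and $\tau_k\le1$, then
\[
\ell(\hat\pi_k)-g^2\lesssim g\eta_k+\tau_k,\qquad|\hat g_k-g|\lesssim\sqrt{\tau_k},\qquad|\hat\kappa_k^2-\kappa_k^2|\lesssim\tau_k,\qquad\Gamma^2\lesssim\kappa_k^2+\tau_k.
\]
\end{lemma}
\begin{proof}
For $\varpi\in\mW(\delta_0)$, let $H(\beta,\varpi)=\big(\E\,h(x^\top\theta,\alpha,\varpi(x^\top\theta))\big)^{1/2}$, and put $H_k=H(\hat\beta_k,\varpi_k)$. Since $\sqrt h$ is Lipschitz, Minkowski's inequality gives
\begin{equation}\label{eq:H}
|H(\beta,\varpi)-H(\beta',\varpi')|\lesssim\|\beta-\beta'\|+\|\varpi-\varpi'\|_\infty,\qquad\big|\sqrt{\ell(\hat\pi_k)}-H_k\big|\lesssim\eta_k.
\end{equation}
Choose an optimal shape $\varpi^*\in\mW(\delta_0)$. The shape $\varpi^\circ=\underline p+(\tilde\delta_k/\delta_0)(\varpi^*-\underline p)$ lies in $\mW(\tilde\delta_k)$. By Lemma~\ref{lem:conf},
\[
\|\varpi^\circ-\varpi^*\|_\infty\le1-\tilde\delta_k/\delta_0\le a_k+w_k/\epsilon\lesssim\eta_k+\tau_k.
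\]
Thus $H(\hat\beta_k,\varpi^\circ)\le g+C(\eta_k+\tau_k)$. By (G3) for epoch $k-1$, the objective minimized by $\varpi_k$ is within $Cs_k$ of $H(\hat\beta_k,\cdot)^2$, uniformly over shapes. Using $\eta_k^2\lesssim\tau_k\le1$, we obtain
\[
|\hat g_k^2-H_k^2|\lesssim\tau_k,\qquad H_k^2\le g^2+C(g\eta_k+\tau_k).
\]
In particular $H_k\le g+C\sqrt{\tau_k}$. Also $H_k\ge H(\beta_0,\varpi_k)-C\eta_k\ge g-C\eta_k$. These bounds prove the second claim. The first follows from $\ell(\hat\pi_k)\le(H_k+C\eta_k)^2$.

The third claim is (G3) applied to $\varphi(u)=(\varpi_k(u)-cu)^2$. For the fourth, let $c$ attain $\kappa_k$. Then $\nx{\hat\pi_k-\trim_\mP(c\,x^\top\theta_0)}\le\kappa_k+C\eta_k$. Hence
$g+\Gamma\le\sqrt{\ell(\hat\pi_k)}+C(\kappa_k+\eta_k)\le g+C(\kappa_k+\sqrt{\tau_k})$.
\end{proof}

\subsection{Regret analysis}

Put $b_k=\min\{(g\bar s_k)^{2/3},\ gs_k/\Gamma\}$, where the second entry is $+\infty$ if $\Gamma=0$.

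\begin{lemma}\label{lem:rate}
If $k\ge2$ and $\tau_k\le1$, then $\rho_k\lesssim\tau_k+b_k$. If also $k<K$, then $g\eta_{k+1}\lesssim\tau_k+b_k$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:plug} gives $\hat g_k\le g+C\sqrt{\tau_k}$ and $\tau_k+\hat\kappa_k^2\gtrsim\Gamma^2$. So $m_k\lesssim(g\bar s_k)^{2/3}+\tau_k$ and $m_k'\lesssim gs_k/\Gamma+s_k$. Therefore
\[
\rho_k\le\tau_k+\min\{m_k,m_k'\}\lesssim\tau_k+b_k.
\]
Since $\tau_k,m_k\le1$, the cap at $1/2$ reduces $\rho_k$ by a factor of at most four. Thus $\rho_k+\kappa_k^2\gtrsim\tau_k+\hat\kappa_k^2$, and the first bound in \eqref{eq:eta} gives $\hat g_k\eta_{k+1}\lesssim m_k'$. If $m_k<m_k'$, then $\rho_k\ge m_k/4>0$. The second bound then gives $\hat g_k\eta_{k+1}\lesssim s_k+\hat g_k\bar s_k/\sqrt{m_k}=s_k+m_k$. In both cases,
\[
\hat g_k\eta_{k+1}\lesssim\tau_k+\min\{m_k,m_k'\}\lesssim\tau_k+b_k.
\]
Finally, $|g-\hat g_k|\,\eta_{k+1}\lesssim\sqrt{\tau_ks_k}\le\tau_k$.
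\end{proof}

We now bound the regret of epoch $k$. No period costs more than one. So if $\tau_k>1/2$, the epoch costs at most $2n_k\tau_k$. This covers $k\le2$, where $s_k\ge1$.

Otherwise $k\ge3$ and $\tau_{k-1}\le1$. By (G4) and Lemma~\ref{lem:rate}, the experiments cost at most $Cn_k(\tau_k+b_k)$. By Lemma~\ref{lem:plug}, and by Lemma~\ref{lem:rate} for epoch $k-1$, every other period costs
\[
\ell(\hat\pi_k)-g^2\lesssim g\eta_k+\tau_k\lesssim\tau_{k-1}+b_{k-1}\lesssim\tau_k+b_k.
\]
Hence $\Reg\lesssim\sum_kn_k(\tau_k+b_k)$, and \eqref{eq:sums} gives the stated bound. Under \eqref{eq:E}, Theorem~\ref{thm:structure} shows that either $g=0$ or $g/\Gamma\lesssim1$. In both cases $\Reg\lesssim\sqrt{LT}/\epsilon$.\hfill$\square$

\end{document}
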